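\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\SO}{\textit{SO}(3)}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
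\newtheorem{problem}{Problem}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\title{\LARGE\bf Distributed Riemannian Optimization with Almost-Global Consensus on Every Closed Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robot teams that optimize over headings, attitudes, or subspaces must reach agreement on a curved space through local communication. Existing guarantees for intrinsic gradient methods on general manifolds require a convex squared distance or confine the agents to a convex region. We remove these requirements. We show that the distributed Riemannian optimization algorithm of Asgharivaskasi, Girke, and Atanasov, run with a saturated distance measure, reaches consensus from almost every initial state on every closed connected Riemannian manifold, for every connected network and arbitrary smooth objectives. The iterates become stationary, and they converge to a local maximizer when the team objective is a Morse function. For $n$ agents on a manifold that is not simply connected, saturation cannot be omitted, and the largest saturation width that excludes spurious local minima of the disagreement has order exactly $1/n$. For the unmodified algorithm with concave objectives on a convex domain, we prove last-iterate optimality without convexity of the squared distance, which answers a question of those authors.
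\end{abstract}

\section{Introduction}

A team of robots often has to agree on a quantity that does not belong to a vector space, while each robot holds only its own measurements. Asgharivaskasi, Girke, and Atanasov~\cite{roam} address such tasks with a two-step iteration, which is the core of their active mapping system ROAM. Each agent first descends the squared geodesic distance to its neighbors and then ascends its private objective. The method needs no leader, no auxiliary variables, and no common initialization.

Theorem~1 of~\cite{roam} is stated for a compact manifold. It assumes geodesically concave objectives, a geodesically convex squared distance $d^2$, and a curvature inequality for geodesic quadrilaterals. It concludes that the agents reach consensus and that the best objective value along the run is asymptotically at least the optimal value. Two questions are left open there: whether the limit itself is optimal, and what can be guaranteed for non-convex distance measures and non-concave objectives.

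The second question cannot be avoided on a \emph{closed} manifold, i.e., a compact one without boundary. A differentiable convex function on such a manifold has zero gradient at its maximizer and is therefore constant. Thus the hypotheses of~\cite{roam} can hold on a convex domain, but not on a whole sphere, torus, or rotation group. The conclusion can fail as well, because a ring of agents may become trapped along a non-contractible loop. Can an iteration of this form reach consensus on a manifold of arbitrary topology and curvature?

We show that it can. We keep both update steps and change only the distance measure. The ridge of $d^2$ along the cut locus is rounded off, and distant neighbors receive smaller weights. Every equilibrium other than consensus then consists of tight clusters whose relative motion is unstable. The instability is strong enough that only a null set of initial states can approach these equilibria.

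\subsection{Related Work}

Intrinsic distributed optimization on manifolds was studied by Shah~\cite{shah}. Regret bounds were later obtained on Hadamard manifolds~\cite{chensun} and on small domains with bounded curvature~\cite{beyond}. Wang et al.~\cite{wang} consider non-convex objectives with constant step sizes. Nguyen and Uribe~\cite{nguyen} prove $O(T^{-1/2})$ optimality and stationarity bounds. They use a common initial point and a convex domain of diameter below $\pi/(2\sqrt{K_{\max}})$, where $K_{\max}$ bounds the curvature from above. Sahinoglu, Cai, and Shahrampour~\cite{hrgt} obtain last-iterate rates for a gradient tracking method whose trajectory is assumed to stay in a convex ball of radius below $\pi/(4\sqrt{K_{\max}})$. Extrinsic methods such as~\cite{stiefel} are initialized near consensus. These works give rates inside a convex region or near consensus. Our main result is asymptotic, but it applies to the whole manifold.

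Global results are known for pure consensus on particular spaces. Almost-global consensus holds on spheres of dimension at least two~\cite{sphere} and on a range of Stiefel manifolds~\cite{mcrae}. On compact homogeneous manifolds it can be achieved with auxiliary variables~\cite{homog}. For general manifolds, Tron, Afsari, and Vidal~\cite{tronlocal} prove local convergence, and Markdahl~\cite{markdahl} shows that a nontrivial fundamental group causes multistability on some networks.

The closest works reshape the interaction according to the size of the network. This idea is due to Sarlette and Sepulchre~\cite{circle} on the circle; see also Mallada and Tang~\cite{mallada}. Tron, Afsari, and Vidal~\cite{tronso3} developed it for $\SO$. A related analysis of sharply peaked interactions on spheres appears in~\cite{transformers}. These arguments exploit the symmetry of the space, typically by moving a group of agents rigidly. To our knowledge, no such result was known for a general closed manifold, which may have no isometries, even with zero objectives. We replace symmetry by a force balance that bounds the stress inside a group, and by a superharmonicity argument in the spirit of Earnshaw's theorem in electrostatics.

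Saddle avoidance with vanishing step sizes is studied in~\cite{panageas,musat}, and for Euclidean distributed flows in~\cite{swenson}. Our second-order guarantee follows that line of work. Theorems of this kind exclude convergence to a single saddle, whereas a run that fails to reach consensus could drift along a continuum of equilibria. We exclude such runs with an estimate modeled on the volume lemma of Bowen and Ruelle~\cite{bowen}.

\subsection{Contributions}

We improve Theorem~1 of~\cite{roam} by establishing:
\begin{enumerate}
\item consensus and stationarity from almost every initial state on every closed connected manifold, with second-order optimality of the limit whenever it exists, and with no concavity, convexity, or curvature assumption (Theorem~\ref{thm:main}),
\item the sharp order $1/n$ of the saturation width that excludes spurious local minima (Theorem~\ref{thm:sharp}),
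\item last-iterate optimality of the unmodified algorithm on convex domains, under weaker hypotheses than those of~\cite{roam} (Theorem~\ref{thm:concave}).
\end{enumerate}
Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:closed} presents the algorithm and the main theorem. Sec.~\ref{sec:concave} treats concave objectives, and Sec.~\ref{sec:attitude} gives an application to attitude estimation.

\section{Problem Statement}
\label{sec:problem}

Let $(\calV,\calE)$ be a connected undirected graph with $n\geq2$ agents. Its weight matrix $A$ is nonnegative, symmetric, and row-stochastic. For $i\neq j$, we have $A_{ij}>0$ exactly when $\{i,j\}\in\calE$. Define
\[
A_{\min}=\min_{\{i,j\}\in\calE}A_{ij},\qquad \Lambda=n/A_{\min}\geq n.
\]
Agent $i$ has a state $x^i$ in a smooth, complete, connected Riemannian manifold $\calM$ of dimension $m\geq1$, and a smooth objective $f^i:\calM\to\bbR$. We write $d$ for the geodesic distance and $\Delta=\operatorname{tr}\Hess$ for the Laplacian. The joint state $\bfx=(x^1,\dots,x^n)$ belongs to $\calM^n$ with the product metric. Null sets refer to the Riemannian volume of $\calM^n$.

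\begin{problem}\label{prob}
Using one-hop communication only, solve
\[
\max_{\bfx}\ F(\bfx)=\frac1n\sum_{i\in\calV}f^i(x^i)
\quad\text{s.t.}\quad x^1=\dots=x^n.
\]
\end{problem}

We call the feasible joint states \emph{consensus states}. On them, $F$ equals the team objective $f=\frac1n\sum_if^i$.

\section{Distributed Optimization on Closed Manifolds}
\label{sec:closed}

The squared distance fails to be smooth at pairs $(x,y)$ with $x$ in the cut locus of $y$. We first smooth it without creating local minima.

\begin{definition}\label{def:rounded}
A \emph{rounded squared distance} is a smooth symmetric function $\varrho:\calM\times\calM\to\bbR$ that equals $d^2$ near the diagonal, is positive off the diagonal, and satisfies
\[
x\neq y,\quad \grad_x\varrho(x,y)=0\quad\Longrightarrow\quad\Delta_x\varrho(x,y)<0.
\]
\end{definition}

\begin{lemma}\label{lem:rounded}
Every closed connected Riemannian manifold has a rounded squared distance. It can be chosen equal to $d^2$ outside any prescribed neighborhood of the set of cut pairs.
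\end{lemma}
\begin{proof}See Appendix~\ref{app:rounded}.\end{proof}

Next, choose a width $\sigma>0$ and an exponent $p\in[1,\infty]$, and set
\[
w(s)=\Big(1+\frac{s}{p\sigma^2}\Big)^{-p},\qquad
\psi(x,y)=\int_0^{\varrho(x,y)}w(s)\,ds,
\]
where $w(s)=e^{-s/\sigma^2}$ if $p=\infty$. These weights are familiar from robust estimation~\cite{barron}. The aggregate distance is
\begin{equation}\label{eq:phi}
\phi(\bfx)=\sum_{\{i,j\}\in\calE}A_{ij}\,\psi(x^i,x^j).
\end{equation}
It vanishes exactly at the consensus states, so the constraint $\phi=0$ still describes Problem~\ref{prob}.

\begin{algorithm}[t]
\caption{Iteration of~\cite{roam} with Aggregate Distance $\phi$}
\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$ and all $i\in\calV$ in parallel}
\State $\tilde x^i_k=\Exp_{x^i_k}\big(-\epsilon\grad_{x^i}\phi(\bfx_k)\big)$
\State $x^i_{k+1}=\Exp_{\tilde x^i_k}\big(\alpha_k\grad f^i(\tilde x^i_k)\big)$
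\EndFor
\end{algorithmic}
\end{algorithm}

The original method is Alg.~\ref{alg} with $\psi=d^2$. With our choice, in the region where $\varrho=d^2$,
\[
-\grad_{x^i}\phi=2\sum_jA_{ij}\,w\big(d^2(x^i,x^j)\big)\Exp^{-1}_{x^i}(x^j).
\]
The agents therefore exchange the same messages as before and evaluate one extra scalar per neighbor.

\begin{example}
Let $\calM$ be the unit sphere $\bbS^m$, or $\SO$ with the rotation angle as distance. Take $\varrho=\vartheta(d)$, where $\vartheta$ is smooth, $\vartheta(s)=s^2$ on $[0,3]$, $\vartheta'>0$ on $(0,\pi)$, and $\vartheta(s)=\vartheta(\pi)-(\pi-s)^2$ near $\pi$. The off-diagonal critical points are those with $d=\pi$. There $\Delta_x\varrho=-2m$ on $\bbS^m$ and $\Delta_x\varrho=-2$ on $\SO$, so Definition~\ref{def:rounded} holds.\hfill$\bullet$
\end{example}

\begin{assumption}\label{as:general}
The following hold.
\begin{itemize}
\item $\calM$ is closed and $\varrho$ is a rounded squared distance.
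\item $\alpha_k>0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.
\item For all $i$ and $k$, the map $x\mapsto\Exp_x(\alpha_k\grad f^i(x))$ has an invertible differential.
\end{itemize}
\end{assumption}

The last condition holds whenever $\sup_k\alpha_k$ is small enough. The next assumption uses two positive constants $r$ and $p_0$, fixed in Appendix~\ref{app:main}, which depend only on $\calM$ and $\varrho$.

\begin{assumption}\label{as:width}
$p\geq p_0$ and $w(r^2/n^2)\leq\Lambda^{-p_0}$.
\end{assumption}

Two admissible choices are
\begin{equation}\label{eq:choices}
\begin{aligned}
p&=\infty,&\quad\sigma&=r/(n\sqrt{p_0\log\Lambda}),\\
p&=p_0,&\quad\sigma&=r/(n\sqrt{p_0\Lambda}).
\end{aligned}
\end{equation}
With the second, all weights are at least an inverse polynomial in $\Lambda$. Any smaller $\sigma$ is also admissible, so the agents only need an upper bound on $\Lambda$.

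\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:general} and~\ref{as:width} hold, and let $0<\epsilon\leq1/5$. For almost every $\bfx_0\in\calM^n$, Alg.~\ref{alg} with the aggregate distance~\eqref{eq:phi} has the following properties.
\begin{enumerate}
\item The agents reach consensus, and
\[
\sum_{k\geq0}\ \max_{i,j}d^2(x^i_k,x^j_k)<\infty.
\]
\item The values $F(\bfx_k)$ converge, and $\grad f(x^i_k)\to0$ for every $i$.
\item If $\bfx_k$ converges, its limit $(q,\dots,q)$ satisfies $\Hess f(q)\preceq0$. It does converge if $f$ has finitely many critical points. In particular, if $f$ is a Morse function, all agents converge to a common local maximizer.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The exceptional null set cannot be removed. If the objectives are constant, a maximizer of $\phi$ is a fixed point that is not a consensus state. The next theorem shows that the dependence of $\sigma$ on $n$ cannot be removed either.

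\begin{theorem}\label{thm:sharp}
Let $\calM$ be closed, let $\varrho$ be a rounded squared distance, and let $p\geq p_0$.
\begin{enumerate}
\item There is $c_0>0$, depending only on $\calM$ and $\varrho$, with the following property. If $\sigma\leq c_0/n$, then for every connected network and all weights, $\Hess\phi$ has a negative eigenvalue at every non-consensus critical point.
\item Suppose $\calM$ is not simply connected, and let $l_0$ be the length of its shortest non-contractible loop. Consider a ring with edge weights $1/2$ and $n$ sufficiently large. If $\sigma\geq4l_0/n$, or if $\psi=d^2$, then $\phi$ has a non-consensus local minimizer. For constant objectives and $\epsilon\leq1/5$, Alg.~\ref{alg} stays bounded away from consensus on a nonempty open set of initial states.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

For weights that are at least inverse polynomial in $n$, the first width in~\eqref{eq:choices} is thus within a factor $O(\sqrt{\log n})$ of the best possible worst-case width.

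\section{Distributed Optimization on Convex Domains}
\label{sec:concave}

We now return to $\psi=d^2$ in the setting where concavity is meaningful. A \emph{convex domain} is a compact set $\calX\subset\calM$ that is the closure of its interior, contains the minimizing geodesics between its points, and has $d^2$ smooth near $\calX\times\calX$. Let $f^*=\max_\calX f$, and let $\calX^*$ be the set of maximizers. As is implicit in~\cite{roam}, we consider runs whose update geodesics stay in $\calX$.

\begin{theorem}\label{thm:concave}
Let $\psi=d^2$, and let each $f^i$ be geodesically concave on a convex domain $\calX$. Suppose $\Hess\phi\preceq LI$ on $\calX^n$, $0<\epsilon<2/L$, and the positive step sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Every run of Alg.~\ref{alg} in $\calX$ has the following properties.
\begin{enumerate}
\item $f(x^i_k)\to f^*$ for every agent $i$.
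\item If all critical points of $\phi$ in $(\calX^*)^n$ are consensus states, then $\bfx_k\to(x^*,\dots,x^*)$ for some $x^*\in\calX^*$.
\end{enumerate}
The condition in 2) holds if $d^2$ is geodesically convex, if the maximizer is unique, or if some smooth function has a positive definite Hessian on $\calX$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:concave}.\end{proof}

A finite $L$ always exists by compactness. Under the curvature assumption of~\cite{roam} with constant $\rho$, Step~1 of their proof shows that $L=4(1+\rho)$ is admissible. Theorem~\ref{thm:concave} therefore covers their hypotheses and their whole step-size range, and it shows that the limit is an optimal solution. It also covers every spherical cap smaller than a hemisphere, where $d^2$ is not convex.

\section{Multi-Robot Attitude Estimation}
\label{sec:attitude}

Theorem~\ref{thm:main} gives global optimality when $f$ has finitely many critical points and its Hessian has a positive eigenvalue at each non-optimal one. This is the case for the leading eigenvector example of~\cite{roam}, on any sphere and any connected network, when the covariance has simple eigenvalues.

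For a second application, let robot $i$ hold a noisy measurement $Z_i\in\bbR^{3\times3}$ of a common rotation, and let $f^i(R)=-\frac12\|R-Z_i\|_F^2$ on $\SO$.

\begin{corollary}
Suppose $Z=\sum_iZ_i$ has distinct singular values. Under the hypotheses of Theorem~\ref{thm:main}, all robots converge to the global maximizer of $f$ from almost every initial state.
\end{corollary}
\begin{proof}
Up to an additive constant, $nf(R)=\operatorname{tr}(Z^\top R)$. After multiplication by rotations on both sides, we may assume $Z=\diag(z_1,z_2,z_3)$ with $z_1>z_2>|z_3|$. At a critical point, $ZR$ is symmetric, so $(ZR)^2=Z^2$. Hence $ZR$ commutes with $Z^2$ and is diagonal, and so is $R$. At the four diagonal rotations, the eigenvalues of $\Hess(nf)$ are $-(z_aR_{aa}+z_bR_{bb})$ for $a<b$. They are all nonpositive only at $R=I$. Theorem~\ref{thm:main} gives the claim.
\end{proof}

\section{Conclusions}

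A change of distance measure gives the iteration of~\cite{roam} almost-global consensus on every closed connected manifold, and some change is necessary whenever the manifold is not simply connected. On convex domains with concave objectives, the original iteration is already optimal in its last iterate. Our results do not bound the time to consensus, which may be long because distant neighbors interact weakly. They also do not give global optimality for arbitrary non-concave objectives. Quantifying the transient, and removing the dependence on $\Lambda$ from~\eqref{eq:choices}, are natural next steps.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Step~1 shows that every run approaches the critical set of $\phi$. Steps~2--4 describe this set, and Step~5 proves consensus. Steps~6 and~7 prove the remaining claims.

Until Step~7, $c$ and $C$ denote positive constants that depend only on $\calM$ and $\varrho$ and may change between occurrences. Constants in $O(\cdot)$ may depend on all the problem data. We write $d_{ij}=d(x^i,x^j)$ and $w_{ij}=w(\varrho(x^i,x^j))$, and $H[\xi]$ for the value of a quadratic form $H$ at $\xi$.

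Fix $r\in(0,1]$, with $3r$ below the injectivity radius, so small that the following hold.
\begin{itemize}
\item $\varrho=d^2$ where $d\leq3r$, and $\varrho\geq\min\{d,r\}^2$ everywhere.
\item Every closed ball $B(q,r)$ contains the minimizing geodesics between its points, and $\Hess d^2(\cdot,q)\succeq I$ on it.
\item Every such ball has a smooth orthonormal frame $X_1,\dots,X_m$ with $\|\nabla X_b\|\leq C$.
\end{itemize}
By compactness, $cd^2\leq\varrho\leq Cd^2$ and $\|\grad\varrho\|\leq Cd$. For $d(x,y)\leq2r$, with $\mathcal T$ the parallel transport from $y$ to $x$,
\begin{equation}\label{eq:jacobi}
\big|\Hess\varrho[(u,v)]-2\|u-\mathcal Tv\|^2\big|\leq Cd^2(\|u\|^2+\|v\|^2).
\end{equation}
Indeed, this Hessian is twice the index form of the Jacobi field $J$ on $[0,1]$ with end values $u$ and $v$. In a parallel frame, $\|J''\|\leq Cd^2\|J\|$, so $J'$ differs from $\mathcal Tv-u$ by at most $Cd^2(\|u\|+\|v\|)$.

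We will also use
\begin{gather}
e^{-s/\sigma^2}\leq w(s)\leq(1+s/\sigma^2)^{-1},\label{eq:w}\\
\Hess\psi=w(\varrho)\Big(\Hess\varrho-\frac{\mathrm d\varrho\otimes\mathrm d\varrho}{\sigma^2+\varrho/p}\Big).\label{eq:hess}
\end{gather}
Put $\ell=r/n$. Assumption~\ref{as:width} and~\eqref{eq:w} give $\sigma\leq\ell/\sqrt{p_0\log2}$. We will impose finitely many lower bounds on $p_0$, each depending only on $\calM$ and $\varrho$. In particular, we may assume that $\sigma$ is smaller than any given $c$.

\begin{step}
We establish descent and local invertibility. By~\eqref{eq:jacobi} and compactness, $\Hess\varrho\preceq(4+Cd^2)I$ everywhere. By~\eqref{eq:w}, $w(s)s\leq\sigma^2$ and $w(s)\sqrt s\leq\sigma$. Summing~\eqref{eq:hess} over the edges and using row-stochasticity gives
\[
-CI\preceq\Hess\phi\preceq(4+C\sigma^2)I,\qquad\|\grad_{x^i}\phi\|\leq C\sigma.
\]
Thus $\Hess\phi\preceq LI$ with $L=9/2$, and $\epsilon<2/L$.

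We argue as in Step~2 of the proof in~\cite{roam}. Let $g_k=\|\grad\phi(\bfx_k)\|$. Since the Hessian is bounded, $\|\grad\phi(\tilde\bfx_k)\|=O(g_k)$. Taylor's formula along the two updates gives
\[
\phi(\bfx_{k+1})\leq\phi(\bfx_k)-\epsilon\Big(1-\frac{\epsilon L}2\Big)g_k^2+O(\alpha_kg_k+\alpha_k^2).
\]
Young's inequality and summation yield, for every run,
\begin{equation}\label{eq:summable}
\sum_kg_k^2<\infty.
\end{equation}
In particular, $d(\bfx_k,\bfx_{k+1})\to0$. The limit points of the run therefore form a connected subset of the critical set of $\phi$.

Let $G(\bfx)=\Exp_\bfx(-\epsilon\grad\phi(\bfx))$, and let $G_k$ be the full update $\bfx_k\mapsto\bfx_{k+1}$. The map $G$ moves each agent by at most $C\sigma$. The Jacobi equation in each factor shows that, after parallel transport, $DG$ differs from $I-\epsilon\Hess\phi$ by at most $C\sigma^2$ in operator norm. Since $I-\epsilon\Hess\phi\succeq I/10$, the differential $DG$ is invertible. By Assumption~\ref{as:general}, each $G_k$ is a local diffeomorphism. Preimages of null sets under $G_k$ are therefore null. Also, $G_k\to G$ in $C^1$.
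\end{step}

\begin{step}
We estimate the effect of contracting and of translating a group of agents. Let $S\subseteq\calV$, let $q$ be the state of one of its members, and suppose $R_S:=\max_{i\in S}d(x^i,q)\leq r$. Let $\calE(S)$ be the set of edges inside $S$. Let $\partial S$ be the set of edges $(i,j)$ with $i\in S$ and $j\notin S$.

Define a tangent vector $Y$ at $\bfx$ by $Y_i=\grad d^2(\cdot,q)(x^i)$ for $i\in S$ and $Y_i=0$ otherwise. Then $\|Y_i\|\leq2R_S$. For an edge in $\calE(S)$ with geodesic $\gamma:[0,1]\to B(q,r)$, the first variation formula gives
\[
\mathrm d\varrho(Y_i,Y_j)=2\int_0^1\frac{d^2}{dt^2}\,d^2(\gamma(t),q)\,dt\geq2d_{ij}^2.
\]
Expanding $\langle\grad\phi,Y\rangle$ over the edges, we obtain the force balance
\begin{multline}\label{eq:balance}
\sum_{\calE(S)}A_{ij}w_{ij}d_{ij}^2\leq R_S\Big(\sqrt n\,\|\grad\phi(\bfx)\|\\
+\sum_{\partial S}A_{ij}w_{ij}\|\grad_x\varrho(x^i,x^j)\|\Big).
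\end{multline}

Now let $\bfx$ be a critical point of $\phi$, and put $H=\Hess\phi(\bfx)$. Let $\bfX_b^S$ have components $X_b(x^i)$ for $i\in S$ and zero otherwise. By~\eqref{eq:jacobi} and~\eqref{eq:hess}, an edge in $\calE(S)$ contributes at most $CA_{ij}w_{ij}d_{ij}^2$ to $\sum_bH[\bfX^S_b]$. An edge in $\partial S$ contributes exactly $A_{ij}\Delta_x\psi(x^i,x^j)$. Hence~\eqref{eq:balance} gives
\[
\sum_{b=1}^mH[\bfX_b^S]\leq\sum_{\partial S}A_{ij}w_{ij}\,\Theta(x^i,x^j),
\]
where
\[
\Theta=\Delta_x\varrho+C\|\grad_x\varrho\|-\frac{\|\grad_x\varrho\|^2}{\sigma^2+\varrho/p}.
\]

We claim that $\Theta\leq-c$ on $\{d\geq\sigma/c_1\}$, if the constant $c_1>0$ is small and $p_0$ is large. On this set, the denominator is at most $(c_1^2+C/p_0)d^2$, while the first two terms of $\Theta$ are bounded. If $d\leq r$, then $\|\grad_x\varrho\|=2d$ and the last term dominates. On the compact set $\{d\geq r\}$, Definition~\ref{def:rounded} provides $c_2>0$ such that the first two terms sum to at most $-c_2$ wherever $\|\grad_x\varrho\|\leq c_2$. Where $\|\grad_x\varrho\|>c_2$, the last term dominates again. This proves the claim.

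Consequently, if all edges in $\partial S$ have length at least $\sigma/c_1$, then
\begin{equation}\label{eq:trace}
\sum_{b=1}^mH[\bfX_b^S]\leq-c\sum_{\partial S}A_{ij}w_{ij}.
\end{equation}
Of Assumption~\ref{as:width}, this step used only $p\geq p_0$.
\end{step}

\begin{step}
We show that every critical point consists of tight clusters. Put $\tau=w(\ell^2)^{1/2}\leq\Lambda^{-p_0/2}$ and $t=\ell^2/\sigma^2$. For $p\geq8$, we have $\tau^{-2}\geq(1+t/8)^8$, so $t^2\leq64\tau^{-1/2}$. Therefore
\[
\tau\sigma^{-4}\Lambda^5=\tau t^2n^4r^{-4}\Lambda^5\leq64r^{-4}\Lambda^{9-p_0/4}.
\]
Since $\Lambda\geq2$, it follows that
\begin{equation}\label{eq:small}
\tau\leq\kappa\,\sigma^4\Lambda^{-5},
\end{equation}
where $\kappa$ can be made smaller than any given $c$ by increasing $p_0$.

Let $\bfx$ be critical. Call an edge \emph{short} if $w_{ij}\geq\tau$ and \emph{long} otherwise. An edge of length greater than $\ell$ has $w_{ij}\leq\tau^2$. Thus each short edge lies in a component $S$ of the subgraph formed by the edges of length at most $\ell$. This component has $R_S\leq r$, and every edge in $\partial S$ has $w_{ij}\leq\tau^2$. For a short edge, \eqref{eq:balance} now gives $A_{\min}\tau d_{ij}^2\leq Cn\tau^2$. By~\eqref{eq:small},
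\[
d_{ij}^2\leq C\Lambda\tau\leq\sigma^2/(4n^2).
\]

Let $\calP$ be the partition of $\calV$ into the components of the subgraph of short edges. We call them \emph{clusters}. Two agents in one cluster are within distance $\sigma/2$. Hence every edge inside a cluster has $w_{ij}\geq1/2$, while every edge between clusters has $w_{ij}<\tau\leq1/4$. So $\calP$ is locally constant on the critical set. That set is therefore a finite disjoint union of compact sets $\calK_\calP$, one for each partition that occurs.

Define the total weight between clusters by
\[
\omega=\sum_{\text{long}}A_{ij}w_{ij}\leq\Lambda\tau.
\]
Let $s$ be the greatest length of an edge inside a cluster $S$. Then $R_S\leq ns$, and~\eqref{eq:balance} gives $A_{\min}s^2/2\leq Cns\,\omega$. Thus
\begin{equation}\label{eq:strain}
d_{ij}\leq C\Lambda\omega\quad\text{for every short edge.}
\end{equation}
If $|\calP|=1$, then $\omega=0$ and $\bfx$ is a consensus state. Otherwise $\omega>0$, because the network is connected.
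\end{step}

\begin{step}
We show that the motion of the clusters expands volume. Let $\bfx\in\calK_\calP$ with $|\calP|\geq2$, and put $N=m|\calP|$. Let $\lambda_1\leq\dots\leq\lambda_{mn}$ be the eigenvalues of $H=\Hess\phi(\bfx)$. Using one frame per cluster, identify tangent vectors with $\xi\in(\bbR^m)^n$, and define
\[
H_0[\xi]=2\sum_{\text{short}}A_{ij}\|\xi_i-\xi_j\|^2.
\]
The vectors $|S|^{-1/2}\bfX_b^S$, for $S\in\calP$ and $1\leq b\leq m$, form an orthonormal basis of $\ker H_0$. The Cauchy--Schwarz inequality along paths shows that the nonzero eigenvalues of $H_0$ are at least $2A_{\min}/n^2\geq2\Lambda^{-2}$.

On a short edge, parallel transport differs from the identity in the frame by at most $Cd_{ij}$. By~\eqref{eq:jacobi}--\eqref{eq:hess}, $\Hess\psi$ differs there from the form $2\|\xi_i-\xi_j\|^2$ by at most $Cd_{ij}/\sigma$ in norm. On a long edge, $\|\Hess\psi\|\leq Cw_{ij}/\sigma^2$. With~\eqref{eq:small} and~\eqref{eq:strain}, we get
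\[
\|H-H_0\|\leq\nu:=C\Lambda\omega/\sigma^2,
\]
and
\[
\nu<\Lambda^{-2},\qquad N\nu^2\leq C\kappa\,\omega/n.
\]
Weyl's inequality gives $|\lambda_j|\leq\nu$ for $j\leq N$ and $\lambda_j>\nu$ for $j>N$.

By~\eqref{eq:w}, a long edge has $\varrho\geq\sigma^2\log(1/\tau)$. Its length is therefore at least $\sigma/c_1$ when $p_0$ is large, and~\eqref{eq:trace} applies to every cluster. The sum of the $N$ smallest eigenvalues of $H$ is at most its trace on any $N$-dimensional subspace. Taking this subspace to be $\ker H_0$ gives
\[
\sum_{j\leq N}\lambda_j\leq-c\,\omega/n.
\]

The eigenvalues of $DG(\bfx)=I-\epsilon H$ are $\mu_j=1-\epsilon\lambda_j\geq1/10$. Since $\log(1-z)\geq-z-z^2$ for $|z|\leq1/2$,
\[
\sum_{j\leq N}\log\mu_j\geq\epsilon\,(c-C\kappa)\,\omega/n>0.
\]
Set $\mu_{N+1}=0$ if $N=mn$. We have proved that
\begin{equation}\label{eq:expand}
\mu_N>\mu_{N+1}\quad\text{and}\quad\mu_1\cdots\mu_N>1\quad\text{on }\calK_\calP.
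\end{equation}
The constant $p_0$ is now fixed.
\end{step}

\begin{step}
We show that only a null set of initial states approaches $\calK=\calK_\calP$ when $|\calP|\geq2$. Such runs move slowly, so they have too few itineraries to accommodate the expansion in~\eqref{eq:expand}.

For $\bfy\in\calK$, let $E_\bfy$ be the span of the eigenvectors for $\mu_1,\dots,\mu_N$. By the gap in~\eqref{eq:expand}, it depends continuously on $\bfy$. By compactness, there are $\eta\in(0,1/20)$ and $\theta>1$ such that, throughout $\calK$,
\[
\mu_N-\mu_{N+1}\geq4\eta,\qquad(1-20\eta)^N\mu_1\cdots\mu_N\geq\theta.
\]

Since $G$ fixes $\calK$ pointwise and $G_k\to G$ in $C^1$, there are $\delta>0$ and $k_1$ with the following property. Let $k\geq k_1$, and let $\bfy,\bfy'\in\calK$ satisfy $d(\bfy,\bfy')\leq2\delta$. Then
\[
\widehat G=\Exp_{\bfy'}^{-1}\circ\,G_k\circ\Exp_\bfy
\]
is defined on the closed $\delta$-ball, and $\widehat G-U\,DG(\bfy)$ is $\eta$-Lipschitz there. Here $U$ is a linear isometry that maps $E_\bfy$ onto $E_{\bfy'}$, obtained by correcting parallel transport with a small rotation.

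Call a compact set $\Sigma\subset T_\bfy\calM^n$ \emph{flat} if every difference of two of its points, written as $\xi+\xi'$ with $\xi\in E_\bfy$ and $\xi'\perp E_\bfy$, satisfies $\|\xi'\|\leq\|\xi\|$. Orthogonal projection onto $E_\bfy$ is injective on a flat set. Let $v(\Sigma)$ be the $N$-dimensional volume of the projection. We claim that, for flat $\Sigma$ in the $\delta$-ball,
\begin{equation}\label{eq:flat}
\widehat G(\Sigma)\text{ is flat},\qquad v(\widehat G(\Sigma))\geq\theta\,v(\Sigma).
\end{equation}
The difference of the two image points has a component of norm at least $(\mu_N-2\eta)\|\xi\|$ in $E_{\bfy'}$. Its orthogonal component has norm at most $(\mu_{N+1}+2\eta)\|\xi\|$. This proves flatness. The induced map between the projections differs from $B=U\,DG(\bfy)|_{E_\bfy}$ by a $2\eta$-Lipschitz map. Since $\|B^{-1}\|\leq10$, its composition with $B^{-1}$ multiplies all distances by at least $1-20\eta$, and hence volume by at least $(1-20\eta)^N$. As $|\det B|=\mu_1\cdots\mu_N$, the claim follows.

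Choose a $\delta/2$-dense subset of $\calK$ with $J$ points, and an integer $T$ with $\theta^T\geq2J$. Fix $k_0\geq k_1$, and consider words $(\bfy_0,\dots,\bfy_{l-1})$ in these $J$ points. A state at time $k_0$ \emph{follows} the word if, for each $j<l$, its run is within distance $\delta$ of $\bfy_j$ at all times from $k_0+jT$ to $k_0+(j+1)T$ inclusive. In that case $d(\bfy_j,\bfy_{j+1})\leq2\delta$.

The states that follow a given word form a compact set. In the chart at $\bfy_0$, slice this set by translates of $E_{\bfy_0}$. Each slice $\Sigma$ is flat. Apply~\eqref{eq:flat} a total of $lT$ times, changing charts according to the word. The final image lies in a $\delta$-ball, so $v(\Sigma)\leq(2\delta)^N(2J)^{-l}$. By Fubini's theorem, the states following this word have volume $O((2J)^{-l})$. There are $J^l$ words, so the states following some word of length $l$ have volume $O(2^{-l})$. The states following an infinite word thus form a null set.

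A run whose distance to $\calK$ tends to zero follows an infinite word from some $k_0$ onward, because its steps tend to zero. Take the union of the above null sets over $k_0$, after pulling each back to time zero by Step~1. This shows that the initial states of such runs form a null set.

By Steps~1 and~3, the limit set of every run lies in a single $\calK_\calP$. Hence, for almost every $\bfx_0$,
\[
e_k:=\max_{i,j}d(x^i_k,x^j_k)\to0.
\]
\end{step}

\begin{step}
We prove claims 1) and 2) for any run with $e_k\to0$. For large $k$, apply~\eqref{eq:balance} with $S=\calV$. Some edge has length at least $e_k/n$, and all $w_{ij}\geq1/2$. Hence $e_k=O(g_k)$, and~\eqref{eq:summable} gives $\sum_ke_k^2<\infty$.

For a smooth function $h$ on $\calM$, write $\bar h(\bfx)=\frac1n\sum_ih(x^i)$. Network averages of this kind also serve as potentials in~\cite{nguyen,hrgt}. Taylor's formula gives
\begin{multline*}
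h(\tilde x_k^i)-h(x_k^i)\\
=2\epsilon\sum_jA_{ij}w_{ij}\big(h(x_k^j)-h(x_k^i)\big)+O(e_k^2).
\end{multline*}
The main terms cancel on summing over $i$, because $A_{ij}w_{ij}$ is symmetric. Next, expand the objective step and replace each $\tilde x_k^i$ by $x_k^1$ in its first-order term. This costs $O(\alpha_ke_k)$ and gives
\begin{multline}\label{eq:average}
\bar h(\bfx_{k+1})-\bar h(\bfx_k)\\
=\alpha_k\langle\grad h,\grad f\rangle(x_k^1)+O(e_k^2+\alpha_k^2).
\end{multline}
The errors are summable. With $h=f$, boundedness of $f$ implies that $\bar f(\bfx_k)$ converges and that
\[
\sum_k\alpha_k\|\grad f(x_k^1)\|^2<\infty.
\]
Since $F(\bfx_k)-\bar f(\bfx_k)=O(e_k)$, the values $F(\bfx_k)$ converge too.

Now take $h=\|\grad f\|^2$. Then $\langle\grad h,\grad f\rangle=O(\|\grad f\|^2)$, so~\eqref{eq:average} shows that $\bar h(\bfx_k)$ converges. Its limit is zero, because $\sum_k\alpha_k=\infty$. This proves 2).

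The limit points of $x_k^1$ form a connected set of critical points of $f$. If $f$ has finitely many critical points, the run therefore converges.
\end{step}

\begin{step}
It remains to exclude a limit $q$ at which $\Hess f(q)$ has a positive eigenvalue. Let $\lambda$ be the smallest positive eigenvalue. In this step, $C$ may depend on $q$ and on all the data, but not on the parameters $\delta$ and $k_0$ below.

Use normal coordinates at $q$ for every agent. Decompose $\xi\in(\bbR^m)^n$ orthogonally as $\xi^++\xi^0+\xi^\perp$. Here $\xi^\perp$ has zero mean over the agents, while $\xi^+$ and $\xi^0$ are consensus vectors in the positive and nonpositive eigenspaces of $\Hess f(q)$.

The map $G$ fixes each consensus state, and its derivative there is $W=(I-2\epsilon(I-A))\otimes I_m$. The matrix $W$ is the identity on consensus vectors and has norm $\mu'<1$ on their orthogonal complement. Fix $\mu\in(\mu',1)$. We can write
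\[
G_k(\xi)=W\xi+Q(\xi)+\alpha_kP_k(\xi).
\]
Both $Q$ and $DQ$ vanish on the consensus subspace. Near the origin, we thus have $\|P_k\|\leq C$, $\|Q(\xi)\|\leq C\|\xi^\perp\|^2$, and
\begin{gather*}
\|DQ(\xi)\zeta\|\leq C\big(\|\xi^\perp\|\|\zeta^\perp\|+\|\xi^\perp\|^2\|\zeta\|\big),\\
\|DP_k(\xi)-\diag_i(\Hess f^i(q))\,W\|\leq C(\|\xi\|+\alpha_k).
\end{gather*}

Suppose that two runs stay in $\{\|\xi\|\leq\delta\}$ for all $k\geq k_0$, and that their difference $\zeta_k$ satisfies $\zeta_{k_0}=\zeta_{k_0}^+\neq0$. Let $\beta_k$ be the larger of their two values of $\|\xi_k^\perp\|$. For small $\delta$, we have $\beta_{k+1}\leq\mu\beta_k+C\alpha_k$. With $b_k=\alpha_k+\beta_k$, this gives
\[
\sum_{k\geq k_0}b_k^2\leq C\Gamma,\qquad\Gamma:=\delta^2+\sum_{k\geq k_0}\alpha_k^2.
\]
We take $\delta$ small and $k_0$ large, so that $\Gamma$ is small.

Put $a_k=\|\zeta_k^+\|$, $y_k=\|\zeta_k^0\|/a_k$, and $z_k=\|\zeta_k^\perp\|/a_k$. As long as $y_k,z_k\leq1$, integrating $DG_k$ along the segment between the runs gives
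\begin{align*}
a_{k+1}&\geq(1+\tfrac34\lambda\alpha_k-s_k)\,a_k,\\
\|\zeta_{k+1}^0\|&\leq(y_k+\tfrac14\lambda\alpha_k+s_k)\,a_k,\\
\|\zeta_{k+1}^\perp\|&\leq(\mu'z_k+Cb_k)\,a_k,
\end{align*}
where $s_k=Cb_k(z_k+b_k)$. Dividing by the first inequality, we obtain
\[
z_{k+1}\leq\mu z_k+Cb_k,\qquad y_{k+1}\leq\max\{y_k,\tfrac13\}+4s_k.
\]
The first recursion bounds the partial sums of $z_k^2$, and hence of $s_k$, by $C\Gamma$. The second then gives $y_{k+1}\leq\frac13+C\Gamma$. By induction, $y_k,z_k\leq1$ for all $k\geq k_0$. Since $\sum_k\alpha_k=\infty$ and $\sum_ks_k<\infty$, it follows that $a_k\to\infty$. This contradicts the boundedness of the two runs.

Hence the compact set of states at time $k_0$ that never leave the $\delta$-ball meets each line in a fixed direction $\xi^+\neq0$ at most once. It is null by Fubini's theorem. By Step~1, only a null set of initial states eventually remains in this ball. Countably many such open balls cover all the states $(q,\dots,q)$ under consideration. This proves 3).\qed
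\end{step}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

For 1), put $c_0=c_1r$, with $c_1$ from Step~2. Let $\bfx$ be a critical point, and let $S$ be a component of the subgraph of edges of length at most $\ell=r/n$. Then $R_S\leq r$. If $S=\calV$, then~\eqref{eq:balance} shows that $\bfx$ is a consensus state. Otherwise $\partial S$ is nonempty, and its edges have length greater than $\ell\geq\sigma/c_1$. Then~\eqref{eq:trace} gives a negative eigenvalue.

For 2), we use the trapping mechanism studied in~\cite{markdahl}. Take $n\geq3$ so large that $2l_0/n\leq r$ and $\Hess d^2\preceq\frac92I$ where $d\leq2l_0/n$. Let $\calR$ be the compact set of joint states whose edge lengths $d_1,\dots,d_n$ are at most $2l_0/n$ and whose geodesic polygon is non-contractible. It contains no consensus state. The homotopy class of the polygon is locally constant, so a path can leave $\calR$ only through the compact subset $\calR'$ where some $d_i=2l_0/n$.

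On $\calR$, we have $\sum_id_i\geq l_0$ and $\phi=\frac12\sum_i\Psi(d_i)$, where $\Psi(s)=\int_0^{s^2}w$. For $s\leq2l_0/n\leq\sigma/2$,
\[
\Psi''(s)=2w(s^2)\Big(1-\frac{2s^2}{\sigma^2+s^2/p}\Big)>0.
\]
If $\psi=d^2$, take $\Psi(s)=s^2$ instead. In both cases, $\Psi$ is increasing and strictly convex. By Jensen's inequality, $\phi\geq\frac n2\Psi(l_0/n)$ on $\calR$, with equality exactly when all $d_i=l_0/n$. Equally spaced points on a shortest non-contractible closed geodesic attain this value, and so they form a local minimizer.

It follows that $\Omega=\{\bfx\in\calR:\phi(\bfx)<\inf_{\calR'}\phi\}$ is nonempty and open. On $\calR$, we have $\Hess\phi\preceq\frac92I$. Along a consensus step that starts in $\Omega$, Taylor's formula therefore keeps $\phi$ at or below its initial value for as long as the step stays in $\calR$. The step cannot reach $\calR'$, so it ends in $\Omega$. For constant objectives, $\Omega$ is thus invariant.\qed

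\section{Proof of Theorem~\ref{thm:concave}}
\label{app:concave}

The derivation of~\eqref{eq:summable} applies unchanged. At time $k$, let $\gamma_{ij}:[0,1]\to\calX$ be the geodesic from $x_k^i$ to $x_k^j$, and define
\[
\mathcal D_k=-\sum_{\{i,j\}\in\calE}A_{ij}\int_0^1\Hess f[\dot\gamma_{ij}]\,dt\geq0.
\]
Expand $\bar f$ along the consensus step, and pair the two terms that belong to each edge. This gives
\begin{equation}\label{eq:gain}
\bar f(\tilde\bfx_k)=\bar f(\bfx_k)+\frac{2\epsilon}n\mathcal D_k+O(g_k^2).
\end{equation}

For each agent $l$, concavity gives $0\preceq-\Hess f^l\preceq-n\Hess f$. Hence
\[
\|\nabla_{\dot\gamma}\grad f^l\|^2=O(-\Hess f[\dot\gamma]).
\]
Integrate along the edges and use connectivity. Each function $\langle\grad f,\grad f^l\rangle$ then differs by $O(\sqrt{\mathcal D_k})$ between the states of any two agents, even if these states are far apart. With $h=\|\grad f\|^2$, the objective step therefore satisfies
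\begin{multline*}
\bar f(\bfx_{k+1})=\bar f(\tilde\bfx_k)+\alpha_k\bar h(\bfx_k)\\
+O\big(\alpha_k\sqrt{\mathcal D_k}+\alpha_kg_k+\alpha_k^2\big).
\end{multline*}
Combining this with~\eqref{eq:gain} and Young's inequality yields
\[
\bar f(\bfx_{k+1})\geq\bar f(\bfx_k)+\alpha_k\bar h(\bfx_k)-O(g_k^2+\alpha_k^2).
\]
Thus $\bar f(\bfx_k)$ converges and $\liminf_k\bar h(\bfx_k)=0$. Concavity gives
\[
0\leq f^*-f(x)\leq\operatorname{diam}(\calX)\,\|\grad f(x)\|.
\]
The limit of $\bar f(\bfx_k)$ is therefore $f^*$. Since each $f(x_k^i)\leq f^*$, claim 1) follows.

Every limit point of the run is now a critical point of $\phi$ in $(\calX^*)^n$. Under the condition in 2), it is a consensus state, so $e_k\to0$. The arguments for~\eqref{eq:balance} and~\eqref{eq:average} are local and apply with $w\equiv1$. In particular, $\sum_ke_k^2<\infty$.

Let $\bfx^*=(x^*,\dots,x^*)$ be a limit point, and take $h=d^2(\cdot,x^*)$ in~\eqref{eq:average}. By concavity,
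\[
\langle\grad h,\grad f\rangle(x)=-2\langle\Exp_x^{-1}(x^*),\grad f(x)\rangle\leq0.
\]
Hence
\[
d^2(\bfx_{k+1},\bfx^*)\leq d^2(\bfx_k,\bfx^*)+O(e_k^2+\alpha_k^2).
\]
This is the Lyapunov inequality sought in~\cite{roam}. It shows that $d^2(\bfx_k,\bfx^*)$ converges, and the limit is zero because $\bfx^*$ is a limit point.

Finally, we check the three sufficient conditions. If $d^2$ is convex, every critical point of $\phi$ minimizes $\phi$. If the maximizer is unique, $(\calX^*)^n$ is a single consensus state. If some function has a positive definite Hessian on $\calX$, use it in place of $d^2(\cdot,q)$ in Step~2, with $S=\calV$. This gives $\langle\grad\phi,Y\rangle>0$ at every non-consensus state.\qed

\section{Proof of Lemma~\ref{lem:rounded}}
\label{app:rounded}

Let $\iota$ be the injectivity radius. The set of cut pairs is compact, symmetric, and contained in $\{d\geq\iota\}$. Off this set, $d^2$ is smooth and $\|\grad_xd^2\|=2d$. The Laplacian comparison theorem~\cite[Ch.~I]{schoenyau} provides a constant $C$ such that, for every $y$, $\Delta_xd^2(x,y)\leq C$ on all of $\calM$ in the sense of distributions.

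Choose $\beta>C/\iota^2$ and set $K=e^{-\beta d^2}$. Test the comparison inequality against the Lipschitz function $K\zeta$, where $\zeta\geq0$ is smooth. This gives the distributional inequality
\[
\Delta_xK\geq h:=\beta(4\beta d^2-C)K.
\]
The continuous function $h$ is positive on $\{d\geq\iota/2\}$.

Let $K_t$ and $h_t$ be the images of $K$ and $h$ under the heat semigroup of $\calM\times\calM$. This semigroup preserves positivity and commutes with $\Delta_x$. Thus $K_t$ is smooth, positive, and symmetric, and $\Delta_xK_t\geq h_t$. As $t\to0$, we have $K_t\to K$ and $h_t\to h$ uniformly. Moreover, $K_t\to K$ in $C^1$ on compact subsets of the region where $K$ is smooth.

Put $u_t=-\beta^{-1}\log K_t$. For small $t$, at each point with $d\geq\iota/2$ and $\grad_xu_t=0$,
\[
\Delta_xu_t=-\frac{\Delta_xK_t}{\beta K_t}<0.
\]
Take a smooth symmetric cutoff $\chi$ with values in $[0,1]$ that equals $1$ near the cut pairs. Choose its support inside both the prescribed neighborhood and $\{d>\iota/2\}$. Define
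\[
\varrho=\chi u_t+(1-\chi)d^2.
\]
This function is smooth and symmetric, and for small $t$ it is positive off the diagonal. On the compact set $\supp\chi\cap\supp(1-\chi)$, it tends to $d^2$ in $C^1$, so $\grad_x\varrho\neq0$ there for small $t$. Near every other point, $\varrho$ coincides either with $u_t$ in $\{d>\iota/2\}$, or with $d^2$ away from the cut pairs. In both cases the condition of Definition~\ref{def:rounded} holds.\qed

\end{document}
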